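\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Risk}{\mathrm{Risk}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\Cfin}{\mathcal{C}_{\mathrm{fin}}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\Proba}{\mathcal{P}}
\newcommand{\Alg}{\mathsf{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\e}{\mathrm{e}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{The}{Theorem}[section]
\newtheorem{Lem}[The]{Lemma}
\newtheorem{Pro}[The]{Proposition}
\newtheorem{Cor}[The]{Corollary}
\theoremstyle{definition}
\newtheorem{Rem}[The]{Remark}
\newtheorem{Exa}[The]{Example}
\numberwithin{equation}{section}

\title{Worst-case optimal importance proposals for arbitrary convex classes and arbitrary losses}
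\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider importance sampling of a target known to lie in a convex class and to have entropy at most $h$ relative to a reference distribution. C\'erou, H\'eas and Rousset showed that the entropy minimizer of the class is the worst-case optimal proposal when certain conditional measures are atomless. We treat every convex class that has an entropy minimizer. Their conclusion holds exactly up to a critical value of $h$. We determine this value, and the optimal log-cost at every $h$, to within $\ln 2$; for the critical value the constant is sharp. For classes defined by moments, the critical value is governed by the Shannon entropy of the Gibbs proposal, which is therefore exactly optimal on discrete spaces too, over a wide range of $h$. In the atomless case we also dispense with entropy as a measure of cost: independent sampling from the entropy minimizer is minimax among all adaptive algorithms, for every sample size and every loss.
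\end{abstract}

\tableofcontents

\section{Introduction}

Importance sampling estimates averages under a \emph{target} $\eta\in\Proba(E)$ from weighted draws of a \emph{proposal} $\mu\in\Proba(E)$. Chatterjee and Diaconis~\cite{CD} proved that the logarithm of the number of draws needed is close to the relative entropy $\Ent(\eta\mid\mu)$, provided the log-weight is concentrated under $\eta$.\medskip

Suppose we know only that the target lies in a convex class $\calC$, and that its entropy relative to a reference $\pi$ is at most $h$. Choosing a proposal is then the min-max problem
\begin{equation}\label{eq:V}
V(h)=\inf_{\mu\in\Proba(E)}W_h(\mu),\qquad
W_h(\mu)=\sup_{\eta\in\calC,\ \Ent(\eta\mid\pi)\le h}\Ent(\eta\mid\mu).
\end{equation}
It was posed by C\'erou, H\'eas and Rousset~\cite{CHR}, whose worst-case log-cost is $\mathrm{WLC}_h(\mu\mid\pi)=W_h(\mu)-h$. Let $\mu_\ast$ minimize $\Ent(\,\cdot\mid\pi)$ on $\calC$, with minimum $h_\ast$. The main theorem of~\cite{CHR} gives a sufficient half-space condition for the statement
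\begin{equation}\label{eq:opt}
V(h)=h-h_\ast,\quad\text{and $\mu_\ast$ is the unique optimal proposal.}
\end{equation}
The condition is verified there for classes defined through a map $T$ such that almost all the measures $\pi(\,\cdot\mid T=t)$ are atomless. A two-point example shows that~\eqref{eq:opt} can fail.\medskip

This leaves three questions. For which classes and which $h$ does~\eqref{eq:opt} hold? What is the optimal cost when it fails? Is $\mu_\ast$ optimal for the actual Monte Carlo error, or only for its entropic proxy?\medskip

We first give a necessary and sufficient half-space condition for~\eqref{eq:opt} (Theorem~\ref{th:iff}). It involves unbounded test functions. These cannot be avoided: with bounded ones only, as it is printed, Theorem~3.1 of~\cite{CHR} has a counter-example (Section~\ref{sec:counter}).\medskip

Our main result, Theorem~\ref{th:main}, needs no structural assumption. We attach to $\calC$ numbers $R_s\in[0,+\infty]$, $0\le s<1$, which are the R\'enyi entropies of $\pi$ when $\calC=\Proba(E)$, and we put $K=\inf_sR_s$. Then~\eqref{eq:opt} holds if and only if $h\le h_c$, where
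\[
K-\ln2\ \le\ h_c-h_\ast\ \le\ K,
\]
and both bounds are attained. Moreover, for every $h\ge h_\ast$,
\[
0\ \le\ \inf_{s\in[0,1]}\big[s(h-h_\ast)+(1-s)R_s\big]-V(h)\ \le\ \ln 2 .
\]
A dichotomy follows. Either $\mu_\ast$ is exactly optimal at every level, or a single proposal has $W_h(\mu)\le sh+c$ for all $h$, with $s<1$.\medskip

We then estimate $K$ for the two kinds of classes studied in~\cite{CHR}. For push-forward classes, \eqref{eq:opt} holds as long as $h-h_\ast+\ln 2$ does not exceed the conditional Shannon entropy of $\mu_\ast$ given $T$. It holds for all $h$ as soon as the conditional measures have a diffuse part with positive probability (Theorem~\ref{th:push}). For a class defined by $d$ bounded moments, either $h_c=+\infty$, in a case that we characterize, or
\[
H(\mu_\ast)-\ln(2d+2)\ \le\ h_c-h_\ast\ \le\ H(\mu_\ast),
\]
where $H$ is the Shannon entropy (Theorem~\ref{th:gibbs}). This covers finite spin systems, to which the atomless criterion of~\cite{CHR} never applies.\medskip

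The third question is answered in Theorem~\ref{th:algo}, under an assumption weaker than the atomless one of~\cite{CHR}. Any adaptive algorithm that evaluates the target density $N$ times can be replaced, with no increase in worst-case risk, by $N$ independent draws from $\mu_\ast$ followed by a suitable estimator. For convex losses, plain importance sampling from $\mu_\ast$ is best among adaptive importance sampling schemes.\medskip

Let us describe the closest earlier work besides~\cite{CHR}. The value $V(h)$ is a minimax redundancy, hence a channel capacity~\cite{Hau}, and the game-theoretic reading of $\mu_\ast$ goes back to Tops\o e~\cite{Top}. Without a constraint $\calC$, minimax coding over an entropy ball is studied in~\cite{BRC}. Shirokov~\cite[Proposition~3b]{Shi} computed the capacity of an entropy ball of \emph{quantum} states. The entropy of the reference state and its powers play there the role they play below, and his result should be seen as the quantum counterpart of the case $\calC=\Proba(E)$. Distributions whose powers are not summable appear in maximum entropy theory in~\cite{HT}. Our contribution to~\eqref{eq:V} is the treatment of an arbitrary convex class. Concerning the third question, Math\'e and Novak~\cite{MN} proved that simple Monte Carlo is optimal up to constants for densities with bounded ratio. Block and Shetty~\cite{BS} obtained the order of the sample size needed to estimate a normalizing constant from a given proposal under a divergence bound. Theorem~\ref{th:algo} is an exact comparison, in the presence of the constraint $\calC$. Its proof uses Bakhvalov's device of averaging over inputs, and a symmetrization idea known for symmetric functions of finitely many variables~\cite{BKS}.\medskip

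Section~\ref{sec:prelim} collects facts on entropy minimizers and defines $R_s$. Section~\ref{sec:main} contains the main results and the counter-examples. Moment classes are treated in Section~\ref{sec:gibbs}, and the Monte Carlo error in Section~\ref{sec:algo}. Two measure-theoretic lemmas are proved in the appendices.

\section*{Notation}
All spaces are standard Borel. We write $T\sharp\eta$ for a push-forward and $\eta(f)=\int f\,\d\eta$. Throughout, $\calC\subset\Proba(E)$ is convex and contains a minimizer $\mu_\ast$ of $\Ent(\,\cdot\mid\pi)$, with finite entropy $h_\ast$. We set
\[
\rho=\frac{\d\mu_\ast}{\d\pi},\qquad \Delta(\eta)=\Ent(\eta\mid\pi)-h_\ast,\qquad r=h-h_\ast\ge0 .
\]
The sets $\calC_h$ and $\Cfin$ consist of the $\eta\in\calC$ with $\Delta(\eta)\le r$ and $\Delta(\eta)<+\infty$, respectively.

\section{Entropy minimizing distributions}\label{sec:prelim}

\subsection{Pythagorean inequality and mixtures}

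Csisz\'ar's Pythagorean inequality~\cite{Csi} states that
\begin{equation}\label{eq:pyth}
\Ent(\eta\mid\mu_\ast)\le\Delta(\eta),\qquad\eta\in\calC .
\end{equation}
Thus every $\eta\in\Cfin$ satisfies $\eta\ll\mu_\ast$, $\ln\rho\in L^1(\eta)$ and $\eta(\ln\rho)\ge h_\ast$. It also follows that $V(h)\le W_h(\mu_\ast)\le r$.\medskip

For a finite mixture $\nu=\sum_j\lambda_j\eta_j$ with positive weights, and any $\mu$, the compensation identity~\cite{Top} reads
\begin{equation}\label{eq:comp}
\sum_j\lambda_j\Ent(\eta_j\mid\mu)=\Ent(\nu\mid\mu)+I,\qquad I=\sum_j\lambda_j\Ent(\eta_j\mid\nu).
\end{equation}
The term $I$ does not depend on $\mu$, and $0\le I\le-\sum_j\lambda_j\ln\lambda_j$. For two components, $I\le\ln2$. We also use that $\Delta$ is continuous along any segment of $\Cfin$, by dominated convergence.

\begin{Lem}\label{lem:eq}
If $\eta\in\calC$ and $\mu_\ast-\tau(\eta-\mu_\ast)\in\calC$ for some $\tau>0$, then $\Delta(\eta)=\Ent(\eta\mid\mu_\ast)$.
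\end{Lem}
\begin{proof}
Write $\mu_\ast=\lambda\eta+(1-\lambda)\eta'$ with $\eta'\in\calC$ and $0<\lambda<1$. By~\eqref{eq:comp} with $\mu=\pi$,
\[
\lambda\Delta(\eta)+(1-\lambda)\Delta(\eta')=\lambda\Ent(\eta\mid\mu_\ast)+(1-\lambda)\Ent(\eta'\mid\mu_\ast)<+\infty .
\]
By~\eqref{eq:pyth}, equality holds term by term.
\end{proof}

\subsection{R\'enyi entropies of a distribution}

For $p\in\Proba(E)$ and $s\in[0,1)$, let
\[
Z_s(p)=\int p(\{x\})^{s-1}p(\d x),\qquad H_s(p)=\frac{\ln Z_s(p)}{1-s}.
\]
Thus $Z_s(p)$ is the sum of the $s$-th powers of the atoms if $p$ is purely atomic, and is $+\infty$ otherwise. We put $Z_1(p)=1$ and $H_1(p)=H(p)=-\int\ln p(\{x\})\,p(\d x)$. Since $H_s(p)$ is the logarithm of an $L^{1-s}(p)$ norm, it is non-increasing on $[0,1]$. If it is finite for some $s<1$, it tends to $H(p)$ as $s\uparrow1$.\medskip

When $Z_s(p)<+\infty$, the \emph{tempered} distribution $p^{(s)}$ gives mass $p(\{x\})^s/Z_s(p)$ to each atom $x$ of $p$; also $p^{(1)}=p$. Since $\eta(\{x\})\le1$, we have $\eta/p^{(s)}\le Z_s(p)(\eta/p)^s$ on the atoms. Hence, whenever $\Ent(\eta\mid p)<+\infty$ (compare~\cite[Lemma~3]{Shi}),
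\begin{equation}\label{eq:temper}
\Ent(\eta\mid p^{(s)})\le s\,\Ent(\eta\mid p)+\ln Z_s(p).
\end{equation}

There is a converse. For a finite partition $P$, let $Z_s(p;P)=\sum p(B)^s$, the sum being over the cells of positive mass. Given $q\in\Proba(E)$, one of these cells satisfies $q(B)\le p(B)^s/Z_s(p;P)$. For $\zeta=p(\,\cdot\mid B)$ we have $\Ent(\zeta\mid p)=-\ln p(B)$ and $\Ent(\zeta\mid q)\ge-\ln q(B)$, so
\begin{equation}\label{eq:cell}
\Ent(\zeta\mid q)\ge s\,\Ent(\zeta\mid p)+\ln Z_s(p;P).
\end{equation}
Lemma~\ref{lem:part} provides partitions $P_n$ such that $Z_s(p;P_n)\uparrow Z_s(p)$ for all $p$ and $s$.

\subsection{R\'enyi entropies of a convex class}

For $s\in[0,1)$ we define
\begin{equation}\label{eq:Rs}
R_s=\frac1{1-s}\,\inf_{\mu\in\Proba(E)}\ \sup_{\eta\in\Cfin}\big[\Ent(\eta\mid\mu)-s\Delta(\eta)\big],\qquad K=\inf_{s<1}R_s .
\end{equation}
These numbers lie in $[0,+\infty]$ and do not depend on $h$. By~\eqref{eq:temper} and~\eqref{eq:cell}, $R_s=H_s(\pi)$ when $\calC=\Proba(E)$. In general we have the following bounds.

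\begin{Lem}\label{lem:Rs}
Let $s\in[0,1)$.
\begin{enumerate}
\item $R_s\le H_s(\mu_\ast)$.
\item If $\nu\in\Cfin$ is a finite mixture of elements of $\calC$, and $I$ is as in~\eqref{eq:comp}, then $(1-s)R_s\ge(1-s)I-s\Delta(\nu)$.
\end{enumerate}
\end{Lem}
\begin{proof}
For the first point, we may assume $Z_s(\mu_\ast)<+\infty$. Take $\mu=\mu_\ast^{(s)}$ and combine~\eqref{eq:temper} with~\eqref{eq:pyth}. For the second, \eqref{eq:comp} shows that the components lie in $\Cfin$, and that for every $\mu$
\[
\sum_j\lambda_j\big[\Ent(\eta_j\mid\mu)-s\Delta(\eta_j)\big]=\Ent(\nu\mid\mu)+(1-s)I-s\Delta(\nu).\qedhere
\]
\end{proof}

\section{Main results}\label{sec:main}

\subsection{A necessary and sufficient condition}

In this subsection only, the supremum in~\eqref{eq:V} is restricted to an arbitrary subset $\calA\subset\calC$ of admissible targets, as in~\cite{CHR}. We call \emph{test function} a measurable $f:E\to\R$ that is bounded above and satisfies $\pi(\e^{-f})<+\infty$. By the Donsker--Varadhan inequality, a test function is integrable under every $\eta\in\Cfin$.

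\begin{The}\label{th:iff}
Let $\calA\subset\calC$ and $h\ge h_\ast$. The following are equivalent.
\begin{itemize}
\item[(i)] $V(h)=h-h_\ast$.
\item[(ii)] For every $\mu\in\Proba(E)$, $\ W_h(\mu)\ge h-h_\ast+\Ent(\mu_\ast\mid\mu)$.
\item[(iii)] For every test function $f$ and every $\eps>0$, some $\eta\in\calA$ satisfies
\[
h-\eps\le\Ent(\eta\mid\pi)\le h,\qquad\eta(f)\ge\mu_\ast(f)-\eps .
\]
\end{itemize}
They are also equivalent to~\eqref{eq:opt}.
\end{The}

The implication (iii)$\Rightarrow$(ii) is the argument of~\cite{CHR}, with a truncation added. The converse is obtained by tilting $\mu_\ast$.

\begin{proof}
Since $W_h(\mu_\ast)\le r$, (ii) implies~\eqref{eq:opt}, which implies (i).\medskip

\underline{Step 1: (iii)$\Rightarrow$(ii).} Let $m$ be the density of the part of $\mu$ that is absolutely continuous with respect to $\pi$. For $\delta>0$, $f=-\ln(m+\delta)$ is a test function, and $\Ent(\eta\mid\mu)\ge\Ent(\eta\mid\pi)+\eta(f)$ on $\Cfin$. By (iii),
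\[
W_h(\mu)\ge h+\mu_\ast(f)=r+\int\rho\ln\frac{\rho}{m+\delta}\,\d\pi .
\]
As $\delta\downarrow0$, the integral increases to $\Ent(\mu_\ast\mid\mu)$.\medskip

\underline{Step 2: (i)$\Rightarrow$(iii).} Let $f$ be a test function, and $g=-f-\ln\rho$ on $\{\rho>0\}$. Then $g\in L^1(\mu_\ast)$ and $\mu_\ast(\e^g)\le\pi(\e^{-f})<+\infty$. For $\theta\in(0,1]$, put $z_\theta=\mu_\ast(\e^{\theta g})$ and $\mu_\theta=\e^{\theta g}\mu_\ast/z_\theta$. As $\theta\downarrow0$, the quotient $(\e^{\theta g}-1)/\theta$ decreases to $g$. Hence
\[
\ln z_\theta=-\theta\big(\mu_\ast(f)+h_\ast\big)+o(\theta).
\]
For $\eta\in\Cfin$, the inequality $\eta(\ln\rho)\ge h_\ast$ gives
\begin{align*}
\Ent(\eta\mid\mu_\theta)&=\Ent(\eta\mid\pi)-(1-\theta)\eta(\ln\rho)+\theta\eta(f)+\ln z_\theta\\
&\le\Delta(\eta)+\theta\big(\eta(f)-\mu_\ast(f)\big)+o(\theta),
\end{align*}
with a remainder that does not depend on $\eta$. By (i), there is $\eta_\theta\in\calA\cap\calC_h$ with $\Ent(\eta_\theta\mid\mu_\theta)\ge r-\theta^2$. Therefore
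\[
0\le r-\Delta(\eta_\theta)\le\theta\big(\eta_\theta(f)-\mu_\ast(f)\big)+o(\theta).
\]
This shows that $\liminf\eta_\theta(f)\ge\mu_\ast(f)$. Since $f$ is bounded above, it also shows that $\Delta(\eta_\theta)\to r$.
\end{proof}

\subsection{The min-max theorem for convex classes}

From now on $\calA=\calC$. We set
\[
G(r)=\inf_{s\in[0,1]}\big[sr+(1-s)R_s\big],
\]
where the term $s=1$ is understood to be $r$.

\begin{The}\label{th:main}
Let $\calC$ be any convex class containing an entropy minimizer $\mu_\ast$ of finite entropy.
\begin{enumerate}
\item For every $h\ge h_\ast$, with $r=h-h_\ast$,
\begin{equation}\label{eq:value}
G(r)-\ln 2\ \le\ G(r+\ln2)-\ln2\ \le\ V(h)\ \le\ G(r).
\end{equation}
\item There is $h_c\in[h_\ast,+\infty]$ such that the conditions of Theorem~\ref{th:iff} hold if and only if $h\le h_c$. It satisfies
\begin{equation}\label{eq:hc}
K-\ln2\le h_c-h_\ast\le K .
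\end{equation}
\item Exactly one of the following holds. Either~\eqref{eq:opt} is true for all $h\ge h_\ast$, or there are $\mu\in\Proba(E)$, $s<1$ and $c\in\R$ such that $W_h(\mu)\le sh+c$ for all $h\ge h_\ast$.
\end{enumerate}
\end{The}

The proof maps $\calC$ into the plane. The entropy constraint is convex and the cost is convex too, so Lagrangian duality does not apply to their maximization. However, the image of $\calC$ fails to be convex by at most $\ln2$, and in one direction only.

\begin{proof}
The upper bound in~\eqref{eq:value} follows from~\eqref{eq:Rs} and $V(h)\le r$. The first inequality holds because $G$ is non-decreasing. For the middle one, fix $\mu$ and write $W=W_h(\mu)$. Since $G(r+\ln2)-\ln2\le r$, we may assume that $W<r$. In particular $r>0$.\medskip

\underline{Step 1: a map into the plane.} Let $\eta\in\Cfin$. For small $\lambda>0$, the mixture $(1-\lambda)\mu_\ast+\lambda\eta$ lies in $\calC_h$. By~\eqref{eq:comp}, $\lambda\Ent(\eta\mid\mu)\le W+\ln2$. We can thus define real-valued functions on $\Cfin$ by
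\[
a(\eta)=\Ent(\eta\mid\mu),\qquad b(\eta)=\Ent(\eta\mid\mu)-\Delta(\eta).
\]
Let $\Sigma\subset\R^2$ be the image of $(a,b)$. By~\eqref{eq:comp}, $b$ is affine. Moreover $b(\mu_\ast)\ge0>W-r$.\medskip

\underline{Step 2.} We claim that $\Sigma$ does not meet the quadrant
\[
Q_0=(W,+\infty)\times(W-r,+\infty).
\]
Suppose that $\eta$ is mapped into $Q_0$. Since $a(\eta)>W$, we have $\Delta(\eta)>r$. The segment from $\mu_\ast$ to $\eta$ then contains some $\eta'$ with $\Delta(\eta')=r$. As $b>W-r$ at both ends, $a(\eta')=b(\eta')+r>W$. This contradicts $\eta'\in\calC_h$.\medskip

\underline{Step 3.} We claim that the convex hull of $\Sigma$ does not meet
\[
Q=(W+\ln2,+\infty)\times(W-r,+\infty).
\]
By~\eqref{eq:comp}, a convex combination of two points of $\Sigma$ equals $(a(\eta)+I,b(\eta))$, where $\eta\in\Cfin$ is the corresponding mixture and $I\le\ln2$. By Step~2 it is not in $Q$. Any other point of the hull lies in a triangle with vertices in $\Sigma$. If it were in $Q$, increasing its first coordinate would lead to a point of $Q$ on an edge of the triangle, which has just been excluded.\medskip

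\underline{Step 4: separation.} Some non-zero linear form separates the convex hull of $\Sigma$ from the open convex set $Q$. It is bounded below on $Q$, so its coefficients are non-negative, and we normalize them as $(1-s,s)$. For all $\eta\in\Cfin$ we get
\[
\Ent(\eta\mid\mu)-s\Delta(\eta)=(1-s)a(\eta)+sb(\eta)\le W-sr+(1-s)\ln2 .
\]
The value $s=1$ is ruled out by $b(\mu_\ast)>W-r$. Therefore
\[
W\ge sr+(1-s)(R_s-\ln2)\ge G(r+\ln2)-\ln2,
\]
and~\eqref{eq:value} is proved.\medskip

\underline{Step 5: the critical level.} Let $J$ be the set of $h\ge h_\ast$ with $V(h)=h-h_\ast$. It contains $h_\ast$. Let $h\in J$ and $h_\ast<h'<h$. Take $\eta$ as in condition (iii) at level $h$, with $\eps<h-h'$. The segment from $\mu_\ast$ to $\eta$ contains some $\eta'$ of entropy $h'$, and $\eta'(f)\ge\mu_\ast(f)-\eps$. Hence $h'\in J$, and $J$ is an interval. Let $h_c=\sup J$. Since $V$ is non-decreasing and $V(h)\le h-h_\ast$, we have $h_c\in J$ when $h_c$ is finite.

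If $r>K$, then $V(h)\le G(r)<r$. If $r+\ln2\le K$, then $G(r+\ln2)=r+\ln2$, so $V(h)=r$. This proves~\eqref{eq:hc}.

Finally, the first alternative of the third point holds when $K=+\infty$, by~\eqref{eq:hc}. The second holds when $K<+\infty$, by~\eqref{eq:Rs}. They are clearly incompatible.
\end{proof}

\begin{Rem}\label{rem:exact}
If $\Sigma$ is convex for each $\mu$ with $W_h(\mu)<r$, we can separate $\Sigma$ from $Q_0$ directly. Then $V(h)=G(r)$.
\end{Rem}

\begin{Rem}
Beyond $h_c$, the proposal $\mu_\ast$ may remain optimal with a smaller value, as when $\calC=\{\mu_\ast\}$. But if some $\eta\in\calC$ of entropy $h>h_c$ achieves equality in~\eqref{eq:pyth}, then $W_h(\mu_\ast)=r>V(h)$, and $\mu_\ast$ is strictly suboptimal.
\end{Rem}

\subsection{Push-forward classes}

Let $T:E\to F$ be measurable, let $\calC_T\subset\Proba(F)$ be convex, and let
\begin{equation}\label{eq:push}
\calC=\{\eta:\ T\sharp\eta\in\calC_T\}.
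\end{equation}
We write $\eta_t=\eta(\,\cdot\mid T=t)$ and $\nu_\ast=T\sharp\mu_\ast$. The chain rule states that
\begin{equation}\label{eq:chain}
\Ent(\eta\mid\mu)=\Ent(T\sharp\eta\mid T\sharp\mu)+\int\Ent(\eta_t\mid\mu_t)\,T\sharp\eta(\d t).
\end{equation}
As observed in~\cite{CHR}, it implies that $\mu_\ast=\int\pi_t\,\nu_\ast(\d t)$. Consequently $\Delta(\eta)=\int\Ent(\eta_t\mid\pi_t)\,\nu_\ast(\d t)$ whenever $T\sharp\eta=\nu_\ast$. For $s\in[0,1]$, consider the conditional entropies
\[
\bar H_s=\int H_s(\pi_t)\,\nu_\ast(\d t).
\]

\begin{The}\label{th:push}
Let $\calC$ be given by~\eqref{eq:push}.
\begin{enumerate}
\item $R_s\ge\bar H_s$ for all $s<1$. Hence~\eqref{eq:opt} holds for $h-h_\ast\le\bar H_1-\ln2$. It holds for all $h$ if $\bar H_s=+\infty$ for all $s<1$, and in particular if
\[
\nu_\ast\big(\{t:\ \pi_t\text{ is not purely atomic}\}\big)>0 .
\]
\item If $\calC_T=\{\nu_\ast\}$, then $R_s=\bar H_s$. So~\eqref{eq:opt} holds for all $h$ if and only if $\bar H_s=+\infty$ for all $s<1$.
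\item If $\calC_T=\{\nu_\ast\}$ and $\nu_\ast$ is atomless, then $h_c=h_\ast+\inf_{s<1}\bar H_s$ and
\[
V(h)=\min_{s\in[0,1]}\Big[s(h-h_\ast)+\int\ln Z_s(\pi_t)\,\nu_\ast(\d t)\Big].
\]
For any minimizing $s$, the proposal $\mu^s=\int\pi_t^{(s)}\nu_\ast(\d t)$ is optimal.
\end{enumerate}
\end{The}

\begin{proof}
\underline{Step 1.} Fix $\mu$ and $s<1$. We bound the supremum in~\eqref{eq:Rs} from below. We may assume $\nu_\ast\ll T\sharp\mu$, since otherwise $\Ent(\mu_\ast\mid\mu)=+\infty$. Let $B(t)$ be the first cell of $P_n$ with
\[
\pi_t(B)>0,\qquad \mu_t(B)\le\pi_t(B)^s/Z_s(\pi_t;P_n).
\]
It depends measurably on $t$. Let $D_k=\{t:\pi_t(B(t))\ge1/k\}$. Put $\eta_t=\pi_t(\,\cdot\mid B(t))$ on $D_k$ and $\eta_t=\pi_t$ elsewhere. Then $\eta=\int\eta_t\,\nu_\ast(\d t)$ lies in $\calC$, and $\Delta(\eta)\le\ln k$. By~\eqref{eq:chain} and~\eqref{eq:cell},
\[
\Ent(\eta\mid\mu)-s\Delta(\eta)\ge\int_{D_k}\ln Z_s(\pi_t;P_n)\,\nu_\ast(\d t).
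\]
The integrand is non-negative. Letting $k\to\infty$ and then $n\to\infty$, monotone convergence gives $R_s\ge\bar H_s$. Since $\bar H_s\ge\bar H_1$, the first point follows from Theorem~\ref{th:main}.\medskip

\underline{Step 2.} Let $\calC_T=\{\nu_\ast\}$ and $\bar H_s<+\infty$. By~\eqref{eq:chain} and~\eqref{eq:temper}, every $\eta\in\Cfin$ satisfies
\begin{equation}\label{eq:mus}
\Ent(\eta\mid\mu^s)\le s\Delta(\eta)+\int\ln Z_s(\pi_t)\,\nu_\ast(\d t).
\end{equation}
Hence $R_s\le\bar H_s$, which proves the second point.\medskip

\underline{Step 3.} Assume also that $\nu_\ast$ is atomless. Let $W_h(\mu)<r$, let $\eta^0,\eta^1\in\Cfin$, and let $\lambda\in(0,1)$. The four functions $t\mapsto\Ent(\eta^i_t\mid\pi_t)$ and $t\mapsto\Ent(\eta^i_t\mid\mu_t)$ are $\nu_\ast$-integrable, by Step~1 of the proof of Theorem~\ref{th:main}. Lyapunov's theorem states that an atomless $\R^k$-valued measure has a convex range. So some set $D\subset F$ carries the fraction $\lambda$ of each of the four integrals.

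Let $\eta\in\Cfin$ have conditional measures $\eta^1_t$ on $D$ and $\eta^0_t$ elsewhere. By~\eqref{eq:chain}, its image under $(a,b)$ is the convex combination, with weights $1-\lambda$ and $\lambda$, of the images of $\eta^0$ and $\eta^1$. Thus $\Sigma$ is convex, and $V(h)=G(r)$ by Remark~\ref{rem:exact}. In particular $h_c=h_\ast+K$.

By Lemma~\ref{lem:part} and Fatou's lemma, $s\mapsto\int\ln Z_s(\pi_t)\,\nu_\ast(\d t)$ is lower semicontinuous on $[0,1]$. The infimum over $s$ is therefore attained. The optimality of $\mu^s$ follows from~\eqref{eq:mus} if $s<1$, and from~\eqref{eq:pyth} if $s=1$.
\end{proof}

\subsection{Counter-examples}\label{sec:counter}

In this subsection $\calC=\Proba(E)$, so that $\mu_\ast=\pi$, $h_\ast=0$ and $R_s=H_s(\pi)$. We first show that~\eqref{eq:hc} cannot be improved.

\begin{Pro}
Both bounds in~\eqref{eq:hc} are attained, with arbitrarily large finite values of $K$.
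\end{Pro}
\begin{proof}
Let $\pi$ be uniform on $M$ points, so that $K=\ln M$. Each Dirac mass has entropy $\ln M$, and $\pi$ is their average. So (iii) holds at $h=\ln M$, and $h_c=K$.

Now let $E=\{0,\dots,M\}$ with $M\ge4$, $\pi(0)=1/2$, and $\pi(i)=1/(2M)$ for $i\geq1$. Then $K=H(\pi)=\ln2+\frac12\ln M$. Apply (iii) at level $h_c$ to $f=\one_{\{0\}}$. By compactness, some $\eta$ of entropy $h_c$ has $u=\eta(0)\ge1/2$. Hence
\[
h_c\le u\ln(2u)+(1-u)\ln\big(2M(1-u)\big).
\]
The right-hand side is convex in $u$. It equals $\frac12\ln M$ at $u=1/2$ and $\ln2$ at $u=1$. So $h_c\le\frac12\ln M=K-\ln2$.
\end{proof}

Theorem~3.1 of~\cite{CHR} assumes a version of (iii) for bounded functions only, while its proof uses $\ln(\pi/\mu)$, which may be unbounded. The difference matters.

\begin{Pro}
Let $\pi(n)=2^{-n}$ on $E=\{1,2,\dots\}$, and let $h\ge2$. Then (iii) holds for every bounded $f$, but $\mu_\ast=\pi$ is not an optimal proposal.
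\end{Pro}
\begin{proof}
For large $n$, choose $\lambda_n$ so that $\eta_n=(1-\lambda_n)\pi+\lambda_n\delta_n$ has entropy $h$. By~\eqref{eq:comp}, $\lambda_nn\ln2\le h+\ln2$. So $\lambda_n\to0$, and $\eta_n(f)\to\pi(f)$ for bounded $f$. However $W_h(\pi)=h$, whereas~\eqref{eq:temper} gives
\[
W_h(\pi^{(1/2)})\le h/2+\ln(1+\sqrt2)<h.\qedhere
\]
\end{proof}

\begin{Rem}
The gap in (ii) is $\Ent(\mu_\ast\mid\mu)$, as in the proof given in~\cite{CHR}. The statement there has the arguments reversed, and that version fails. For $\pi$ uniform on $[0,1]$ and $\mu=(\pi+\delta_0)/2$, we have $W_h(\mu)\le h+\ln2$ and $\Ent(\mu\mid\pi)=+\infty$.
\end{Rem}

\section{Gibbs exponential families}\label{sec:gibbs}

Let $T:E\to\R^d$ be bounded and measurable, let $C\subset\R^d$ be convex, and let
\begin{equation}\label{eq:moment}
\calC=\{\eta:\ \eta(T)\in C\}.
\end{equation}
Outside boundary cases, $\mu_\ast$ is a Gibbs distribution $\mu_\ast\propto\e^{\langle\beta,T\rangle}\pi$. We assume nothing about the conditional measures given $T$. In particular $T$ may be one-to-one.

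\subsection{The critical level}

\begin{The}\label{th:gibbs}
Let $\calC$ be given by~\eqref{eq:moment}. If $Z_s(\mu_\ast)=+\infty$ for all $s<1$, and in particular if $\mu_\ast$ is not purely atomic, then~\eqref{eq:opt} holds for every $h\ge h_\ast$. Otherwise $H(\mu_\ast)$ is finite and
\[
H(\mu_\ast)-\ln(2d+2)\le h_c-h_\ast\le H(\mu_\ast).
\]
\end{The}

\begin{proof}
\underline{Step 1.} Let $\nu\in\Cfin$. Let $p$ be the vector of the non-zero masses that $\nu$ gives to the cells of a finite partition. We claim that, for $s<1$,
\begin{equation}\label{eq:vertex}
(1-s)R_s\ge(1-s)\big(H(p)-\ln(d+1)\big)-s\Delta(\nu).
\end{equation}
For a probability vector $q$ on these cells, put $\eta_q=\sum_Bq_B\,\nu(\,\cdot\mid B)$. The vectors $q$ with $\eta_q(T)=\nu(T)$ form a polytope, defined by non-negativity and $d+1$ linear equations. Its vertices have at most $d+1$ non-zero entries. Write $p=\sum_j\lambda_jq^j$ as a mixture of vertices. Then $\nu=\sum_j\lambda_j\eta_{q^j}$ with $\eta_{q^j}\in\calC$, and
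\[
I=\sum_j\lambda_j\Ent(q^j\mid p)=H(p)-\sum_j\lambda_jH(q^j)\ge H(p)-\ln(d+1).
\]
Lemma~\ref{lem:Rs} gives the claim.\medskip

\underline{Step 2.} Suppose that $Z_s(\mu_\ast)<+\infty$ for some $s<1$. Then $\mu_\ast$ is purely atomic and $\inf_{s<1}H_s(\mu_\ast)=H(\mu_\ast)<+\infty$. By Lemma~\ref{lem:Rs}, $K\le H(\mu_\ast)$. Apply~\eqref{eq:vertex} to $\nu=\mu_\ast$, with partitions that isolate more and more atoms. This gives $K\ge H(\mu_\ast)-\ln(d+1)$, and we conclude by~\eqref{eq:hc}.\medskip

\underline{Step 3.} It remains to show that $Z_s(\mu_\ast)=+\infty$ implies $R_s=+\infty$. Let $\bar T=T-\mu_\ast(T)$. Let $\Gamma$ be the covariance matrix of $T$ under $\mu_\ast$, and $\Gamma^+$ its pseudo-inverse. The vector $\bar T$ lies $\mu_\ast$-almost surely in the range of $\Gamma$. Since $T$ is bounded, we can fix $\delta\in(0,1)$ so small that
\[
\tfrac{\delta}{1-\delta}\,\|\Gamma^+\|\,\sup|\bar T|^2\le1 .
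\]
Given $\mu$ and $n$, let $\zeta=\mu_\ast(\,\cdot\mid B)$ satisfy~\eqref{eq:cell} for $p=\mu_\ast$, $q=\mu$ and $P=P_n$. Put
\[
\zeta'=\Big(1-\tfrac{\delta}{1-\delta}\big\langle\Gamma^+\zeta(\bar T),\bar T\big\rangle\Big)\mu_\ast,\qquad\eta=\delta\zeta+(1-\delta)\zeta' .
\]
Then $\zeta'$ is a probability with $\zeta'\le2\mu_\ast$, and $\eta(\bar T)=0$. The density $\d\eta/\d\mu_\ast$ is bounded, so $\mu_\ast-\tau(\eta-\mu_\ast)\in\calC$ for small $\tau>0$. By Lemma~\ref{lem:eq} and convexity,
\[
\Delta(\eta)=\Ent(\eta\mid\mu_\ast)\le\delta\,\Ent(\zeta\mid\mu_\ast)+\ln2 .
\]
By~\eqref{eq:comp}, $\Ent(\eta\mid\mu)\ge\delta\,\Ent(\zeta\mid\mu)-\ln2$. Hence
\[
\Ent(\eta\mid\mu)-s\Delta(\eta)\ge\delta\ln Z_s(\mu_\ast;P_n)-2\ln2,
\]
which tends to $+\infty$ with $n$.
\end{proof}

\begin{Exa}
Let $\pi$ be uniform on $E=\{-1,1\}^n$. No target has entropy above $n\ln2$, and $h_\ast+H(\mu_\ast)=n\ln2$. Whatever the $d$ observables, the Gibbs proposal is thus the unique optimal one for all $h_\ast\le h\le n\ln2-\ln(2d+2)$.
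\end{Exa}

\subsection{Beyond the critical level}

On a finite space, a nearly optimal proposal is obtained at every level by minimizing entropy relative to a tempered reference.

\begin{Pro}
Let $E$ be finite, $\pi$ positive, and $\calC$ given by~\eqref{eq:moment} with $C$ closed. For $s\in[0,1]$, let $\nu_s$ minimize $\Ent(\,\cdot\mid\pi^{(s)})$ on $\calC$, and put
\[
\Phi(s)=sh_\ast+\ln Z_s(\pi)-\Ent(\nu_s\mid\pi^{(s)}).
\]
If $s$ minimizes $sr+\Phi(s)$ on $[0,1]$, then
\[
V(h)\le W_h(\nu_s)\le sr+\Phi(s)\le V(h)+\ln(2d+2).
\]
\end{Pro}
\begin{proof}
The Pythagorean inequality for the reference $\pi^{(s)}$, together with~\eqref{eq:temper}, gives $\Ent(\eta\mid\nu_s)\le s\Delta(\eta)+\Phi(s)$ on $\calC$. This is the second inequality.

A direct computation gives $\Phi(s)=(1-s)H(\nu_s)-s\Delta(\nu_s)$, and $\Phi(1)=0$. Apply~\eqref{eq:vertex} to $\nu_s$ and the partition into points. For all $s<1$ this yields $(1-s)R_s\ge\Phi(s)-\ln(d+1)$. Hence $G(r)\ge\min_s[sr+\Phi(s)]-\ln(d+1)$, and~\eqref{eq:value} gives the last inequality.
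\end{proof}

\section{The sample size required by any algorithm}\label{sec:algo}

Some of the worst-case targets used above are close to $\mu_\ast$ in total variation, and owe their entropy to a set of small mass. For such targets, entropy is a poor guide to the sample size. We now show that in the atomless case the optimality of $\mu_\ast$ does not depend on this proxy.

\subsection{Free variables}

A measurable map $U:E\to[0,1)$ is a \emph{free variable} if it is uniformly distributed under $\mu_\ast$, and if $g(U)\mu_\ast\in\calC$ for every probability density $g$ on $[0,1)$ with $\int g\ln g<+\infty$. By Lemma~\ref{lem:free}, a free variable exists for push-forward classes with atomless conditional measures, which is the setting of~\cite[Theorem~3.3]{CHR}. One also exists for every moment class when $\pi$ is atomless.

\begin{Lem}\label{lem:freeent}
If $U$ is a free variable and $g$ is as above, then $\Delta(g(U)\mu_\ast)=\int g\ln g$.
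\end{Lem}
\begin{proof}
If $g$ is bounded, $1-\tau(g-1)$ is a bounded density for small $\tau>0$, and Lemma~\ref{lem:eq} applies. In general, let $g_k$ be the density proportional to $\min(g,k)$. Then $g_k\to g$ in $L^1$ and $\int g_k\ln g_k\to\int g\ln g$. Lower semicontinuity of entropy gives $\Delta(g(U)\mu_\ast)\le\int g\ln g$. The reverse inequality is~\eqref{eq:pyth}.
\end{proof}

\begin{Rem}
Condition $\mu_\ast$ on the event that $U$ lies in an arc of length $\e^{-r}$ of $\R/\mathbb Z$. The resulting targets lie in $\calC$, have entropy $h$, and average to $\mu_\ast$ as the arc rotates. So (iii) holds for any $\calA$ containing them. In particular, the optimality of $\mu_\ast$ asserted in~\cite[Theorem~3.3]{CHR} is not affected by the counter-examples of Section~\ref{sec:counter}.
\end{Rem}

\subsection{Optimality among adaptive algorithms}

An \emph{input} is a pair of measurable real functions $(f,\ph)$ with $f\ge0$ and $Z=\pi(f)\in(0,+\infty)$. It is \emph{admissible} if the target $\eta=f\pi/Z$ lies in $\calC_h$. Let
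\[
Y=(f/\rho,\ \ph),\qquad L=Y\sharp\mu_\ast,
\]
so that $L$ is the joint law of the weight and the integrand under $\mu_\ast$. With coordinates $(w,v)$, we have $Z=L(w)$, $\eta(\ph)=L(wv)/Z$ and $\eta(\ph^2)=L(wv^2)/Z$.\medskip

An \emph{algorithm} with budget $N$ chooses points $x_1,\dots,x_N$ in turn, observes $(f(x_i),\ph(x_i))$, and returns a value $\hat a$. Each choice, and $\hat a$, is a measurable function of a random seed and the earlier observations. The algorithm may know $\pi$, $\calC$ and $h$. This covers adaptive importance sampling, and Markov chain or sequential Monte Carlo methods based on point evaluations. We call an algorithm \emph{static} if the $x_i$ are independent with law $\mu_\ast$, and $\hat a$ depends only on $Y(x_1),\dots,Y(x_N)$ and an independent seed.\medskip

A \emph{loss} is any function $\ell(\hat a,L)\in[0,+\infty]$ that is measurable in $\hat a$. The risk of an algorithm $\Alg$ is
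\[
\Risk_h(\Alg)=\sup_{(f,\ph)\text{ admissible}}\E\,\ell(\hat a,L).
\]
For instance, $\ell=\one_{\{|\hat a/Z-1|\ge\delta\}}$ gives the probability of missing the normalizing constant. The loss $\one_{\{|\hat a-\eta(\ph)|\ge\delta\}}\one_{\{Z=1,\ \eta(\ph^2)=1\}}$ gives the deviation probability by which the required sample size is defined in~\cite[Section~5]{CHR}. Finally, let $\calL_r$ be the set of laws $L$ on $[0,+\infty)\times\R$ such that
\[
Z=L(w)\in(0,+\infty),\qquad L\Big(\frac wZ\ln\frac wZ\Big)\le r .
\]

\begin{The}\label{th:algo}
Assume that a free variable exists. For every algorithm $\Alg$, there is a static algorithm $\Alg_\ast$ with the same budget $N$ such that
\[
\Risk_h(\Alg_\ast)\le\Risk_h(\Alg)\qquad\text{for all $h\ge h_\ast$ and all losses.}
\]
Moreover,
\begin{equation}\label{eq:reduce}
\inf_{\Alg}\Risk_h(\Alg)=\inf_{\hat a}\ \sup_{L\in\calL_{h-h_\ast}}\E\,\ell\big(\hat a(y_1,\dots,y_N),L\big),
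\end{equation}
where the $y_i$ are independent with law $L$, and $\hat a$ ranges over randomized estimators.
\end{The}

\begin{proof}
\underline{Step 1: simulation.} Given $y_i=(w_i,v_i)$ for $i\le N$, run $\Alg$ with the following artificial answers. When it asks for $x_i$, let $j(i)$ be the smallest $j\le i$ with $U(x_j)=U(x_i)$, and answer
\[
\big(\rho(x_i)\,w_{j(i)},\ v_{j(i)}\big).
\]
Call the output $\hat a_\ast$. The static algorithm $\Alg_\ast$ draws independent points from $\mu_\ast$, uses the values of $Y$ at these points as $y_1,\dots,y_N$, and returns $\hat a_\ast$. Its $y_i$ are independent with law $L$. By~\eqref{eq:pyth}, every admissible input has $L\in\calL_r$. It therefore suffices, for the first assertion, to prove
\begin{equation}\label{eq:goal}
\E\,\ell(\hat a_\ast,L)\le\Risk_h(\Alg)\qquad\text{for all }L\in\calL_r,
\end{equation}
where the $y_i$ are independent with law $L$.\medskip

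\underline{Step 2: random inputs.} Fix $L\in\calL_r$. Choose a measurable map $\gamma=(\gamma_1,\gamma_2):[0,1)\to[0,+\infty)\times\R$ that sends Lebesgue measure to $L$. Let $m=2^n$, and let $\xi_0,\dots,\xi_{m-1}$ be independent and uniform on $[0,1)$. Put
\[
\sigma(u)=mu+\xi_{\lfloor mu\rfloor}\ \ (\mathrm{mod}\ 1),\qquad
f_\xi=\rho\cdot\gamma_1(\sigma(U)),\qquad\ph_\xi=\gamma_2(\sigma(U)).
\]
For each value of $\xi$, the map $\sigma$ preserves Lebesgue measure. So the input $(f_\xi,\ph_\xi)$ has law $L$, and it is admissible by Lemma~\ref{lem:freeent}. If $\hat a_\xi$ is the output of $\Alg$ on this input, averaging over $\xi$ and the seed gives
\[
\E\,\ell(\hat a_\xi,L)\le\Risk_h(\Alg).
\]

\underline{Step 3: comparison of the two runs.} Say that a \emph{collision} occurs when two queries have distinct values of $U$ in the same interval $[k/m,(k+1)/m)$. Consider the run on $(f_\xi,\ph_\xi)$, and a query $x_i$ up to and including which no collision has occurred. There are two cases. If $U(x_i)$ repeats an earlier value, then so does $\gamma(\sigma(U(x_i)))$. Otherwise $U(x_i)$ lies in an interval not yet visited. The past depends only on the seed and on the $\xi_k$ of the visited intervals. Given the past, the $\xi_k$ of the new interval is thus uniform, and $\gamma(\sigma(U(x_i)))$ has law $L$.

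These are exactly the rules of the simulation. By induction on $i$, the seed and the observations have the same law in both runs, on the event that there is no collision. Hence
\[
\E\big[\ell(\hat a_\ast,L)\,\one_{\{\text{no collision at scale }2^{-n}\}}\big]\le\E\,\ell(\hat a_\xi,L)\le\Risk_h(\Alg).
\]
The simulated run does not depend on $n$, and it has finitely many queries. So the indicator increases to $1$ as $n\to\infty$. Monotone convergence gives~\eqref{eq:goal}.\medskip

Finally, \eqref{eq:goal} shows that the left-hand side of~\eqref{eq:reduce} is at least the right-hand side. Static algorithms give the reverse inequality.
\end{proof}

The right-hand side of~\eqref{eq:reduce} depends on $(E,\pi,\calC,h)$ only through $h-h_\ast$. For any accuracy and any confidence level, knowing that $\eta\in\calC$ is therefore worth exactly a reduction of the entropy budget from $h$ to $h-h_\ast$. The theorem concerns classes without regularity constraints; for log-concave targets, adaptive methods can do much better~\cite{MN}.

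\subsection{The importance sampling estimator}

For convex losses, the usual estimator need not be modified. Suppose that $Z=1$. An \emph{adaptive importance sampling scheme} draws $x_i$ from a proposal $\mu_i\gg\mu_\ast$ that may depend measurably on the past, and returns
\[
\eta^N(\ph)=\frac1N\sum_{i=1}^N\ph(x_i)\frac{\d\eta}{\d\mu_i}(x_i),\qquad\frac{\d\eta}{\d\mu_i}=\frac f\rho\,\frac{\d\mu_\ast}{\d\mu_i}.
\]

\begin{Cor}
Assume that a free variable exists. For every $N$, every $h\ge h_\ast$ and every convex $\psi:\R\to[0,+\infty)$, the worst-case error
\[
\sup_{\eta\in\calC_h,\ \eta(\ph^2)\le1}\E\,\psi\big(\eta^N(\ph)-\eta(\ph)\big)
\]
is minimized, among all such schemes, by $\mu_1=\dots=\mu_N=\mu_\ast$.
\end{Cor}
\begin{proof}
Apply~\eqref{eq:goal} to the scheme, with the loss $\psi(\hat a-\eta(\ph))$ when $Z=1$ and $\eta(\ph^2)\le1$, and zero otherwise. In the simulated run,
\[
\hat a_\ast=\frac1N\sum_ic_i\,w_{j(i)}v_{j(i)},\qquad c_i=\frac{\d\mu_\ast}{\d\mu_i}(x_i).
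\]
Given $y=(y_1,\dots,y_N)$ and the earlier queries, $x_i$ has law $\mu_i$. Hence $\E[c_i\mid y]=1$. Since $U\sharp\mu_\ast$ has no atom, $c_i=0$ almost surely on $\{j(i)<i\}$. It follows that
\[
\E[\hat a_\ast\mid y]=\frac1N\sum_iw_iv_i,
\]
which is the importance sampling estimator with proposal $\mu_\ast$. Jensen's inequality and~\eqref{eq:goal} conclude the proof.
\end{proof}

\appendix

\section{An approximation lemma}

\begin{Lem}\label{lem:part}
There are finite Borel partitions $P_n$ of $E$ such that $Z_s(p;P_n)\uparrow Z_s(p)$ for all $p\in\Proba(E)$ and $s\in[0,1]$. In particular, $s\mapsto Z_s(p)$ is lower semicontinuous. Moreover, for any probability kernel $(p_t)$, the map $(t,x)\mapsto p_t(\{x\})$ is measurable.
\end{Lem}
\begin{proof}
Identify $E$ with a Borel subset of $[0,1)$, and let $P_n$ be the dyadic partition of order $n$. The case $s=1$ is trivial, so let $s<1$. The function $u\mapsto u^s\one_{\{u>0\}}$ is subadditive, so $Z_s(p;P_n)$ is non-decreasing in $n$.

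If $p$ is purely atomic, subadditivity also gives $Z_s(p;P_n)\le Z_s(p)$. Any finite set of atoms is eventually separated by $P_n$, so the limit is $Z_s(p)$. If $p$ has a diffuse part $p^c\ne0$, then
\[
Z_s(p;P_n)\ge p^c(E)\Big(\max_{B\in P_n}p^c(B)\Big)^{s-1}\longrightarrow+\infty,
\]
because the distribution function of $p^c$ is uniformly continuous.

Each $Z_s(p;P_n)$ is continuous in $s$, which gives the semicontinuity. Finally, $p_t(\{x\})$ is the limit of the $p_t$-masses of the cells containing $x$.
\end{proof}

\section{Existence of a free variable}

\begin{Lem}\label{lem:free}
A free variable exists in each of the following cases.
\begin{enumerate}
\item $\calC$ is given by~\eqref{eq:push}, and $\pi_t$ is atomless for $\nu_\ast$-almost all $t$.
\item $\calC=\{\eta:\ \eta(|T|)<+\infty,\ \eta(T)\in C\}$, where $T:E\to\R^d$ is measurable and $C$ is convex, and $\mu_\ast$ is atomless.
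\end{enumerate}
\end{Lem}
\begin{proof}
In both constructions we replace the value $U=1$ by $0$, which affects only a $\mu_\ast$-null set.

In the first case, identify $E$ with a Borel subset of $[0,1)$ and put $U(x)=\pi_{T(x)}([0,x])$. This is measurable, since $\pi_t([0,x])$ is measurable in $t$ and right-continuous in $x$. For $\nu_\ast$-almost all $t$, $U$ is uniform under $\pi_t$. So under $\mu_\ast$ it is uniform and independent of $T$, and $T\sharp(g(U)\mu_\ast)=\nu_\ast$.

In the second case, consider the $2d+1$ finite atomless measures $\mu_\ast$, $T_i^+\mu_\ast$ and $T_i^-\mu_\ast$. By Lyapunov's theorem, any Borel set splits into two parts that have equal mass under each of them. Split $E$, then each half, and so on. Let $U(x)$ be the number whose binary digits record the successive halves containing $x$. Then $U$ sends each of the $2d+1$ measures to a multiple of Lebesgue measure. Hence $\mu_\ast(g(U)T_i^\pm)=\mu_\ast(T_i^\pm)$ for every density $g$, and $g(U)\mu_\ast\in\calC$.
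\end{proof}

\end{document}
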